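# The Observable Canonical Form of a Rational System: Counterexamples and a Short Proof of a Corrected Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Němcová and van Schuppen proposed an observable canonical form for a class of minimal rational systems which are single-input-single-output and affine in the input. Their theorem is false as stated: a system may have no representative in the form, or several. The systems which have a representative are characterized, and a short direct proof shows that their shortest representatives constitute a canonical form. Replacing the chain of coordinates by a tree extends this canonical form to the entire original class. Throughout, the functions which specify a system are assumed to be defined at its initial state.

## I. INTRODUCTION

The aim of this paper is to correct the main theorem of J. Němcová and J.H. van Schuppen, [1], and to prove the corrected theorem by a simple argument.

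That theorem concerns minimal rational systems, single-input-single-output and affine in the input, whose observation field is algebraically closed in the function field of the state set. It asserts that every such system has the same response map as exactly one system in a specified observable form. A statement of this kind is needed in system identification, where different models should produce different responses.

The assertion cannot be proven as it stands, because both existence and uniqueness fail (Examples IV.3 and IV.4). For systems of this class whose functions are defined at the initial state, the following results are proven instead:

1. a necessary and sufficient condition for a system to have a representative in the form of [1];
2. that the shortest representatives are a canonical form for the systems which meet this condition;
3. that a more general form, with coordinates indexed by a tree, extends this canonical form to the whole class.

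The first two results rest on one observation: in the observable form, the state trajectory can be read off from the response map. Their proof needs no isomorphism theorem for minimal realizations and no inversion of a birational map. The third result takes one further proposition, which uses a standard fact about étale algebras.

Section II states the problem and reviews earlier work. Section III describes the systems. Section IV contains the forms and the counterexamples, and Section V the theorem.

## II. PROBLEM FORMULATION

The argument of [1] has three parts: minimality, uniqueness, and existence. Minimality is quoted from [3, Proposition 6]. Uniqueness, for a fixed number of coordinates, is deduced from the birational isomorphism theorem [3, Theorem 8]. Existence uses [3, Proposition 8] and the rational inverse of a map composed of Lie derivatives of the output. That construction was developed in [4] for systems without input.

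There are two gaps. The existence proof takes the derivatives along the drift to generate the function field, whereas observability guarantees this only when derivatives along the input vector field are included. In addition, the theorem omits the restriction to a fixed number of coordinates. No other proof or correction is known to the present author.

Several ingredients used below are known. Lie derivatives as coordinates, with the Zariski closure of their image as the state set, are taken from [1] and [4]. Evaluation of state functions along trajectories is a basic tool of the realization theory of E.D. Sontag, [5], Z. Bartosiewicz, [7], and Němcová and van Schuppen, [2], [3]; see also [8]. The trees are modeled on the selection of basis vectors for linear systems by V.M. Popov, [9], and on prefix-closed bases for rational series, [10].

Finite generation of the observation field goes back to [6], and generators are computed in [11]. Generators of the field do not suffice here, because the transformed system may be undefined at its initial state (Example IV.7).

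**Problem II.1.** Determine for which systems the form of [1] provides a canonical representative, and supply such a representative for the other systems of the class considered there.

## III. RATIONAL SYSTEMS

A variety $X\subseteq\mathbb R^n$ is *irreducible* if the ideal $I(X)$ of polynomials vanishing on it is prime. Its coordinate ring is $A_X$, its function field is $Q_X$, and $\dim X=\operatorname{trdeg}Q_X$. Fix an input set $U\subseteq\mathbb R$ which contains $0$ and some $a\neq0$.

**Definition III.1.** A *rational system* $s=(X,f_0,f_1,h,\xi)$ is given by
$$
dx/dt=f_0(x)+f_1(x)u,\qquad x(0)=\xi\in X,\qquad y=h(x).
$$
Here $X$ is an irreducible variety, and $f_0,f_1$ are rational vector fields tangent to $X$. Their components and the function $h$ belong to the local ring
$$
O_s=\{p/q \mid p,q\in A_X,\ q(\xi)\neq0\}.
$$
A piecewise-constant input with values in $U$ is *admissible* if its trajectory exists and stays where $f_0,f_1,h$ are defined. The *response map* $r_s$ assigns to each admissible input the final value of $y$. Two systems are *equivalent* if their response maps agree on all inputs admissible for both.

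This makes explicit two conventions which are tacit in [1]. The equations have to make sense at the initial state. Responses are compared on common inputs, since a birational change of coordinates may alter the set of admissible inputs. Rational functions are always compared as elements of $Q_X$, regardless of how the fractions are written.

The Lie derivatives along $f_0,f_1$ are derivations $L_0,L_1$ of $O_s$. For words $w$ in the letters $0,1$, define $L_w$ by $L_{jw}=L_jL_w$, with $L_e$ the identity for the empty word $e$.

**Definition III.2.** The *observation algebra* $A_{obs}(s)$ is the real algebra generated by all $L_wh$. Its field of fractions is the *observation field* $Q_{obs}(s)$. The system is *rationally observable* if $Q_{obs}(s)=Q_X$. It is *algebraically controllable* if its reachable states are Zariski dense in $X$.

For a function $\phi$ of the input and $\beta\in U$, define $\partial_\beta\phi$ as follows: append to the input a piece of value $\beta$ and duration $\tau$, evaluate $\phi$, and differentiate at $\tau=0$. The *observation algebra of $r_s$* is generated by $r_s$ and its iterated derivatives of this kind.

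**Definition III.3.** The system $s$ is *minimal* if the observation algebra of $r_s$ has transcendence degree $\dim X$. As in [1], $S_{rr,min}$ denotes the set of minimal systems for which no element of $Q_X\setminus Q_{obs}(s)$ is algebraic over $Q_{obs}(s)$.

Let $x^\alpha(t)$ be the state reached by the input with successive values $\alpha\in U^k$ and durations $t\in[0,\infty)^k$. The admissible $t$ form a relatively open neighborhood of $0$, on which $x^\alpha$ is analytic. This set is connected, because an admissible input remains admissible when it is cut short. The same holds for the set of $t$ admissible for two systems. Analytic functions on these sets are therefore determined by their germs at $0$.

For $g\in O_s$, put
$$
g^*=\big(\text{the germ of } g(x^\alpha(t))\text{ at }t=0\big)_{k\ge1,\ \alpha\in U^k}.
$$
The map $g\mapsto g^*$ is a homomorphism of real algebras. Primes will mark the objects of a second system $s'$.

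**Lemma III.4.**

(a) The systems $s,s'$ are equivalent if and only if $h^*=h'^*$. In that case $(L_wh)^*=(L'_wh')^*$ for every word $w$.

(b) The system $s$ is algebraically controllable if and only if $g\mapsto g^*$ is injective.

(c) The system $s$ is minimal if and only if $A_{obs}(s)^*$ contains $\dim X$ algebraically independent elements.

*Proof.* The family $h^*$ consists of the germs of $r_s$, which gives the first claim. By the chain rule, $\partial_\beta g^*=(L_0g+\beta L_1g)^*$. Hence
$$
(L_0g)^*=\partial_0g^*,\qquad (L_1g)^*=a^{-1}(\partial_a-\partial_0)g^*.
$$
The operators on the right do not depend on the system, which proves (a). These formulas also identify the observation algebra of $r_s$ with $A_{obs}(s)^*$, whose transcendence degree is at most $\dim X$. This proves (c). Finally, $(p/q)^*=0$ holds exactly when the polynomial $p$ vanishes at every reachable state, which proves (b). □

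## IV. CANONICAL FORMS

**Definition IV.1.** A *canonical form* for a set of systems is a subset which contains exactly one member of each equivalence class.

**Definition IV.2** ([1, Definition IV.5]). A system on $X\subseteq\mathbb R^n$ is in the *observable form of length $n$* if it is algebraically controllable and its equations are
$$
\begin{aligned}
dx_i/dt&=x_{i+1}+f_{1,i}(x)u,\qquad 1\le i<n,\\
dx_n/dt&=f_{0,n}(x)+f_{1,n}(x)u,\\
y&=x_1,
\end{aligned}\tag{1}
$$
with $f_{1,n}\neq0$ in $Q_X$.

The theorem of [1] claims that these systems are a canonical form for $S_{rr,min}$. The systems in the following examples are algebraically controllable and rationally observable, so they belong to $S_{rr,min}$ by Proposition V.1.

**Example IV.3** (existence fails). On $X=\mathbb R^2$, with $\xi=0$, consider
$$
dx_1/dt=x_2u,\qquad dx_2/dt=1,\qquad y=x_1.
$$
The system is rationally observable, because $h=x_1$ and $L_1h=x_2$. It is algebraically controllable, because the states $x^{(a,0)}(t_1,t_2)=(at_1^2/2,\ t_1+t_2)$ cover an open set.

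Suppose that a system with equations (1), of any length and on any variety, has the same response. Under the zero input its output vanishes. Its coordinates are then the successive time derivatives of that output, so its state rests at the origin. An initial period of zero input therefore has no effect on its later output.

In the given system, however, the input $0$ for a time $\tau$ followed by the input $a$ for a time $t$ produces $y=a(\tau t+t^2/2)$. This depends on $\tau$, a contradiction.

**Example IV.4** (uniqueness fails). Consider $dx_1/dt=x_1+u$ on $\mathbb R$, and
$$
dx_1/dt=x_2+u,\qquad dx_2/dt=x_2+u
$$
on the line $x_1=x_2$ in $\mathbb R^2$. In both cases take $\xi=0$ and $y=x_1$. These are different systems in the observable form, and they have the same response map.

The next definition also admits derivatives along $f_1$ as coordinates. The proofs for this more general form are the same as those for (1).

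**Definition IV.5.** A *tree* is a finite set $W$ of words such that $e\in W$, and such that $jw\in W$ implies $w\in W$ for $j=0,1$. Its words are listed by length and then lexicographically.

A system with coordinates $z=(z_w)_{w\in W}$ is in *$W$-form* if it is algebraically controllable and
$$
h=z_e,\qquad f_{j,w}=z_{jw}\quad\text{whenever } jw\in W.
$$

By induction on the length of $w$, a system in $W$-form satisfies
$$
z_w=L_wh,\qquad f_{j,w}=L_{jw}h\qquad(w\in W,\ j=0,1).\tag{2}
$$
The *chain* $C_n=\{e,0,00,\dots,0^{n-1}\}$ is a tree. The observable form of length $n$ is precisely the $C_n$-form with the added condition $L_1L_0^{n-1}h\ne0$.

**Definition IV.6.** For a system $s$ and a tree $W$, put $b=(L_wh)_{w\in W}$ and
$$
O_W=\{P(b)/Q(b)\mid P,Q\in\mathbb R[z],\ Q(b(\xi))\neq0\}\subseteq O_s.
$$
Call $W$ *closed for $s$* if $L_{jw}h\in O_W$ for all $w\in W$ and $j=0,1$.

The condition on the denominator is a real restriction.

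**Example IV.7.** On $X=\mathbb R$, with $\xi=0$, take $dx/dt=x(x-1)+u$ and $y=x(x-1)$. The reachable set contains an interval, and the functions $h$ and $L_0h=(2x-1)h$ generate $Q_X$.

Every $L_0^ih$ vanishes at both $0$ and $1$. Each element of $O_{C_n}$ thus takes equal values at these two points, whereas $L_1h=2x-1$ does not. No chain is closed, so by Proposition V.3 this system has no observable form either.

**Definition IV.8.** Let $S_c$ be the set of $s\in S_{rr,min}$ for which there is an $n\geq1$ such that
$$
C_n\text{ is closed for }s\quad\text{and}\quad L_1L_0^{n-1}h\neq0.\tag{3}
$$
For $s\in S_c$, let $n(s)$ be the least such $n$, and put $W(s)=C_{n(s)}$.

For $s\in S_{rr,min}\setminus S_c$, let $W(s)$ be the first closed tree, with trees ordered by size and then lexicographically. Proposition V.4 shows that a closed tree exists.

## V. THE THEOREM

Minimality, uniqueness, and existence are treated in turn.

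**Proposition V.1.** A system belongs to $S_{rr,min}$ if and only if it is algebraically controllable and rationally observable. In particular, every system in $W$-form belongs to $S_{rr,min}$.

*Proof.* Suppose that $s$ has both properties. By Lemma III.4(b), $A_{obs}(s)^*$ is isomorphic to $A_{obs}(s)$, whose field of fractions is $Q_X$. Thus $s$ is minimal, and $Q_X\setminus Q_{obs}(s)$ is empty. By (2), this applies to every system in $W$-form.

Conversely, let $s\in S_{rr,min}$ and $d=\dim X$. Choose $g_1,\dots,g_d\in A_{obs}(s)$ such that the $g_i^*$ are algebraically independent. The $g_i$ are then a transcendence basis of $Q_X$. So $Q_X$ is algebraic over $Q_{obs}(s)$, and hence equal to it.

Any nonzero $g\in O_s$ satisfies an equation $\sum_kc_kg^k=0$ with $c_k\in\mathbb R[g_1,\dots,g_d]$ and $c_0\neq0$. By independence $c_0^*\neq0$, and therefore $g^*\neq0$. Lemma III.4(b) gives algebraic controllability. □

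**Proposition V.2.** Two equivalent systems in $W$-form, for the same tree $W$, are identical.

*Proof.* By (2) and Lemma III.4(a),
$$
z^*=z'^*,\qquad f_{j,w}^*=(f'_{j,w})^*.
$$
The first equality says that the systems have the same short trajectories. In particular $\xi=\xi'$, and by Lemma III.4(b),
$$
I(X)=\{P\mid P(z^*)=0\}=I(X').
$$
The systems thus have the same variety, the same local ring, and the same injective map $g\mapsto g^*$. The second equality now gives $f_{j,w}=f'_{j,w}$. Both output maps are $z_e$. □

**Proposition V.3.** An algebraically controllable system $s$ is equivalent to a system in $W$-form if and only if $W$ is closed for $s$.

*Proof.* Let $s'$ be an equivalent system in $W$-form. By (2) and Lemma III.4(a), $z'^*=b^*$ and $(f'_{j,w})^*=(L_{jw}h)^*$. In particular $\xi'=b(\xi)$. Write $f'_{j,w}=P/Q$ with $Q(\xi')\neq0$. Then $(L_{jw}h)^*=(P(b)/Q(b))^*$, and injectivity gives $L_{jw}h=P(b)/Q(b)\in O_W$.

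Conversely, let $W$ be closed. Let $X'$ be the Zariski closure of the image of the rational map $b$, and put $\xi'=b(\xi)$. The ideal $I(X')=\{P\mid P(b)=0\text{ in }Q_X\}$ is prime. Substitution $g\mapsto g(b)$ is therefore an isomorphism from the local ring of $X'$ at $\xi'$ onto $O_W$.

By closedness and the quotient rule, $L_0$ and $L_1$ preserve $O_W$. Through the isomorphism they define vector fields $f'_0,f'_1$, tangent to $X'$ and defined at $\xi'$, with $f'_{j,w}(b)=L_{jw}h$. Thus $f'_{j,w}=z_{jw}$ whenever $jw\in W$. Complete the system $s'$ by $h'=z_e$.

By the chain rule, $b$ maps short trajectories of $s$ to trajectories of $s'$. Hence $g^*=g(b)^*$ for all $g\in O_{s'}$. Lemma III.4(a) and (b) show that $s'$ is equivalent to $s$ and algebraically controllable. □

These three propositions are all that is needed for the form of [1]. The next one serves only to extend that form to the systems outside $S_c$. It uses the following standard fact.

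**Fact.** Let $R$ be a local domain, let $G_1,\dots,G_n\in R[T_1,\dots,T_n]$, and put $J=\partial G/\partial T$. Let $\mathfrak n$ be a prime ideal of $R[T]$ which contains the $G_i$ and the maximal ideal of $R$, but not $\det J$. Then $E=R[T]_{\mathfrak n}/(G)$ contains $R$, has no nonzero nilpotent element, and satisfies $qE\cap R=qR$ for every $q\in R$.

Indeed, $E$ is a localization of an étale $R$-algebra. Étale algebras are flat, and over a field they are finite products of fields, [12]. So $E$ embeds in the reduced ring $E\otimes_R\operatorname{Frac}R$. Moreover, a flat local homomorphism is faithfully flat, which gives the other two assertions, [13, Theorems 7.2 and 7.5].

**Proposition V.4.** For every $s\in S_{rr,min}$ there is a tree $W$ with $O_W=O_s$. Such a tree is closed for $s$.

*Proof.* The directed union $R=\bigcup_WO_W$ is a local domain, whose maximal ideal consists of its elements vanishing at $\xi$. It is preserved by $L_0,L_1$, and its field of fractions is $Q_X$ by Proposition V.1. It suffices to show that the coordinates $x_1,\dots,x_n$ belong to $R$. They then lie in a single $O_W$, which must equal $O_s$.

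The Taylor coefficients of $g^*$ are linear combinations of the numbers $(L_wg)(\xi)$. Algebraic controllability therefore implies that
$$
\text{for every nonzero } g\in O_s \text{ there is a word } w \text{ with } (L_wg)(\xi)\neq0.\tag{4}
$$

*Step 1: equations for $x$ over $R$.* Write $x_i=p_i/q$ with $p_i,q\in R$ and $q\neq0$. By (4), there is a shortest word $w$ with $(L_wq)(\xi)\ne0$. The Leibniz rule, applied to $p_i=qx_i$, gives
$$
L_wp_i=(L_wq)x_i+\sum_{|v|<|w|}(L_vq)\,\frac{F_{v,i}(x)}{F(x)}
$$
for real polynomials $F_{v,i},F$ with $F(\xi)=1$. Define
$$
G_i(T)=F(T)\big((L_wq)T_i-L_wp_i\big)+\sum_{|v|<|w|}(L_vq)F_{v,i}(T)\in R[T].
$$
Then $G(x)=0$. Each $L_vq$ in the sum vanishes at $\xi$, and hence so does $(L_wq)x_i-L_wp_i$. The value of $J(x)$ at $\xi$ is thus $(L_wq)(\xi)$ times the identity matrix.

The Fact now applies with $\mathfrak n=\{P\in R[T]\mid P(x)\text{ vanishes at }\xi\}$. Substitution of $x$ for $T$ defines a homomorphism $\pi:E\to O_s$. An element $c\in E$ is a unit exactly when $\pi(c)(\xi)\neq0$.

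Extend $L_j$ to $R[T]_{\mathfrak n}$ by $L_jT=-J^{-1}G^{(j)}$, where $G^{(j)}$ results from applying $L_j$ to the coefficients of $G$. Then $L_jG=0$, so $L_j$ descends to $E$. Differentiating $G(x)=0$ gives the same formula for $L_jx$. Hence $\pi$ commutes with $L_j$.

*Step 2: the elements $\varepsilon_i=qT_i-p_i$ vanish in $E$.* Since $G(x)=0$, one can write $G=M(T)(T-x)$ for a matrix $M$ over $Q_X[T]$ with $M(x)=J(x)$. Choose a nonzero $\rho\in R$ which clears the denominators of $\det M$ and of the adjugate $\operatorname{adj}M$, and put $\Delta=\rho\det M$. In $R[T]$,
$$
\Delta\,\varepsilon_i=q\,\big(\rho\,(\operatorname{adj}M)\,G\big)_i.
$$
Thus $\Delta\varepsilon_i=0$ in $E$, while $\pi(\Delta)=\rho\det J(x)\neq0$.

A classical argument, [14, Chapter I], shows that $L_j$ preserves the annihilator of $\varepsilon_i$. If $c\varepsilon_i=0$, differentiation followed by multiplication by $\varepsilon_i$ gives $(L_jc)\varepsilon_i^2=0$. So $(L_jc)\varepsilon_i$ is nilpotent, hence zero.

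It follows that $(L_v\Delta)\varepsilon_i=0$ for every word $v$. By (4), applied to $\pi(\Delta)$, some $L_v\Delta$ is a unit. Therefore $\varepsilon_i=0$.

Consequently $p_i\in qE\cap R=qR$, which means that $x_i\in R$. □

**Theorem V.5.** Consider rational systems and their equivalence as in Definition III.1, with the notation of Definition IV.8.

(a) A system of $S_{rr,min}$ is equivalent to a system in the observable form if and only if it belongs to $S_c$. The set $S_c$ is a proper subset of $S_{rr,min}$.

(b) The systems $s$ which are in the observable form of length $n(s)$ are a canonical form for $S_c$.

(c) The systems $s$ which are in $W(s)$-form are a canonical form for all of $S_{rr,min}$. On $S_c$ it coincides with the canonical form of (b).

*Proof.* By Proposition V.1, all systems in $S_{rr,min}$ are algebraically controllable, and all systems in $W$-form lie in $S_{rr,min}$. By Propositions V.2 and V.3, the equivalence class of $s$ contains exactly one system in $W$-form if $W$ is closed for $s$, and none otherwise. In particular, closedness depends only on the class. By Lemma III.4(a) and (b), so does the condition $L_1L_0^{n-1}h\neq0$.

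The class of $s$ therefore contains exactly one system in the observable form of length $n$ if (3) holds, and none otherwise. Together with Example IV.3, this proves (a). Since $n(s)$ depends only on the class, it also proves (b).

By Proposition V.4, the tree $W(s)$ is defined for every $s\in S_{rr,min}$. It is closed and depends only on the class, which proves (c). □

## VI. CONCLUDING REMARKS

By Theorem V.5(a), the form of [1] cannot represent any system of $S_{rr,min}$ outside $S_c$. One must either restrict the class, as in (b), or enlarge the form, as in (c). For instance, the system of Example IV.3 is its own canonical representative, with the tree $\{e,1\}$.

Proposition V.4 gives no bound on the size of $W(s)$. Such a bound would be useful for system identification. Feedback equivalence has not been considered.

## REFERENCES

[1] J. Němcová and J.H. van Schuppen, "An observable canonical form for a rational system on a variety," arXiv:1805.01814, 2018.

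[2] J. Němcová and J.H. van Schuppen, "Realization theory for rational systems: The existence of rational realizations," *SIAM J. Control Optim.*, vol. 48, pp. 2840–2856, 2009.

[3] J. Němcová and J.H. van Schuppen, "Realization theory for rational systems: Minimal rational realizations," *Acta Appl. Math.*, vol. 110, pp. 605–626, 2010.

[4] J. Němcová, M. Petreczky, and J.H. van Schuppen, "Rational observers of rational systems," arXiv:1612.07962, 2016.

[5] E.D. Sontag, *Polynomial Response Maps*. Springer, 1979.

[6] Z. Bartosiewicz, "Rational systems and observation fields," *Systems Control Lett.*, vol. 9, pp. 379–386, 1987.

[7] Z. Bartosiewicz, "Minimal polynomial realizations," *Math. Control Signals Systems*, vol. 1, pp. 227–237, 1988.

[8] Y. Wang and E.D. Sontag, "Algebraic differential equations and rational control systems," *SIAM J. Control Optim.*, vol. 30, pp. 1126–1149, 1992.

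[9] V.M. Popov, "Invariant description of linear, time-invariant controllable systems," *SIAM J. Control*, vol. 10, pp. 252–264, 1972.

[10] J. Berstel and C. Reutenauer, *Noncommutative Rational Series with Applications*. Cambridge University Press, 2011.

[11] A. Demin, G. Pogudin, and C. Rackauckas, "Observable functions of rational ODE models and how to find them," arXiv:2609.06134, 2026.

[12] The Stacks Project Authors, *The Stacks Project*, Section "Étale ring maps," Tag 00U0.

[13] H. Matsumura, *Commutative Ring Theory*. Cambridge University Press, 1986.

[14] I. Kaplansky, *An Introduction to Differential Algebra*. Hermann, 1957.
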